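# On the Number of Regularization Terms for Variational Inequalities with $P_0$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rank-one terms a linear regularization needs in order to make a variational inequality on a box in the nonnegative orthant uniquely solvable. For continuous monotone mappings and continuous $M_0$-mappings, one term is enough. For almost every positive vector $b$, the term $\varepsilon\langle b,x\rangle b$ gives a unique solution for all $\varepsilon>0$ simultaneously, and these solutions converge whenever the initial problem is solvable. We characterize the continuous mappings for which this uniqueness holds on all subboxes and under all constant shifts. In contrast, we construct a smooth $P_0$-mapping in $\mathbb R^n$ which needs $n$ terms. Applications to Walrasian and oligopolistic equilibrium models are given.

**Keywords:** variational inequalities, partial regularization, rank-one regularization, $P_0$-mappings, generic uniqueness

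## 1. Introduction

Given a box $K\subseteq\mathbb R^n$ and a mapping $G:K\to\mathbb R^n$, we write $\mathrm{VI}(G,K)$ for the variational inequality whose solutions are the points $x^*\in K$ with

$$\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in K.\tag{1}$$

If $G$ is a continuous $P_0$-mapping, the Browder–Tikhonov method replaces $G$ by $G+\varepsilon I_n$ and so produces uniquely solvable problems (Facchinei and Kanzow, 1999; Facchinei and Pang, 2003). Konnov *et al.* (2005) proposed to economize on regularization terms. They add $\varepsilon A_L$, where $A_L$ is a nonnegative diagonal matrix supported on an index set $L$. Their uniqueness results use a $P$-property of the remaining coordinates, and they treat unbounded boxes by truncation under additional conditions.

The matrix $A_L$ is a sum of $|L|$ matrices of rank one, each attached to a coordinate. Such terms may have to be numerous: for $G\equiv0$ on a cube, all $n$ are needed. We therefore ask what the minimal number of terms is when a term may involve an arbitrary linear form, such as a price index. That is, *what is the least rank of a matrix $E$ for which $\mathrm{VI}(G+\varepsilon E,K)$ is uniquely solvable for all small $\varepsilon>0$?*

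One might expect this rank to grow with the dimension of the solution set. For continuous mappings on boxes in the nonnegative orthant, we obtain the following answers.

- Suppose that $G+bb^T$ is a $P_0$-mapping for all $b$ in an open cone of positive vectors. Then for almost every $b$ in this cone, $E=bb^T$ gives a unique solution for **every** $\varepsilon>0$. The hypothesis is also necessary if the conclusion is required for all subboxes and constant shifts (Theorem 1). It holds for all monotone mappings and all $M_0$-mappings.
- Under this hypothesis, for almost every $b$, the whole trajectory converges if and only if (1) is solvable (Theorem 2).
- There is a $C^\infty$ $P_0$-mapping on a bounded box for which $E$ must have rank $n$ (Theorem 3).
- One term suffices in both economic models of Konnov *et al.* (2005), without their index set and coercivity conditions (Theorems 4 and 5).

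Convergence beyond monotonicity has been studied for full-rank perturbations. See Sznajder and Gowda (1999) for polynomial $P_0$-mappings, Zhao and Li (2001) for $P_*$-mappings, and Konnov (2006) for coercivity conditions. Our trajectory consists of solutions of problems with cost mappings $G+tb$, so it is a path of the kind considered by Eaves (1971). What we add is uniqueness at every point of this path.

A monotone operator is single-valued outside countably many Lipschitz hypersurfaces (Zajíček, 1978), and its jumps across them are almost everywhere normal (Alberti and Ambrosio, 1999). The first fact alone does not suffice here, since a ray $\{tb\}$ may cross these hypersurfaces infinitely often near the origin. Our Lemma 2 adapts the cone argument behind the first fact. Lemma 3, the main step, is a substitute for the second, which fails without monotonicity. For gradients of convex functions, Theorem 1 is close to the theorems of Ewald *et al.* (1970) and Larman and Rogers (1971) on directions of segments on convex surfaces. We know of no earlier version for nonpotential mappings.

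Throughout, vector inequalities are componentwise, $\mathbb R^n_>=\{x\mid x>0\}$, $e_j$ is the $j$-th unit vector, and $x\wedge x'$ is the componentwise minimum. We denote by $K^*$ the solution set of (1), by $X(y)$ that of $\mathrm{VI}(G+y,K)$ for a constant vector $y$, and by $\mathcal H^{n-1}$ the Hausdorff measure.

## 2. Technical Preliminaries

Our standing assumptions are as follows.

**(A1)** *$G:K\to\mathbb R^n$ is continuous.*

**(A2)** *$K=\prod_{i=1}^nK_i$, where $K_i=\{s\in\mathbb R\mid\alpha_i\le s\le\beta_i\}$, $0\le\alpha_i<+\infty$ and $\alpha_i\le\beta_i\le+\infty$.*

Boxes are always nonempty and closed. A variational inequality with a continuous mapping on a bounded box is solvable (Facchinei and Pang, 2003, Cor. 2.2.5).

On a box, (1) splits into $n$ scalar inequalities. Hence, if $x$ solves $\mathrm{VI}(G+y,K')$ and $x'$ solves $\mathrm{VI}(G+y',K')$ for a box $K'\subseteq K$, then

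$$(x_i-x_i')\big(G_i(x)-G_i(x')+y_i-y_i'\big)\le0,\quad i=1,\dots,n.\tag{2}$$

**Definition 1.** The mapping $G$ is called

(a) a *$P_0$-mapping* if for all $x\ne x'$ in $K$ there is an index $i$ with $x_i\neq x_i'$ and $(x_i-x_i')(G_i(x)-G_i(x'))\ge0$;

(b) an *$M_0$-mapping* if it is a $P_0$-mapping and $G_i(x)\ge G_i(x')$ whenever $x\le x'$ and $x_i=x_i'$.

Let $B\subseteq\mathbb R^n_>$ be a nonempty open cone, not necessarily convex. Our main hypothesis is

**(C)** *$G+bb^T$ is a $P_0$-mapping on $K$ for every $b\in B$.*

Letting $b\to0$ along a ray, we see that (C) makes $G$ itself a $P_0$-mapping.

**Proposition 1.** *If $G$ is monotone or is an $M_0$-mapping, then (C) holds with $B=\mathbb R^n_>$. In the second case $G+uv^T$ is a $P_0$-mapping for all $u,v>0$.*

*Proof.* If $G$ is monotone, then $G+bb^T$ is monotone and hence $P_0$.

Let $G$ be an $M_0$-mapping and $z=x-x'\ne0$. Interchanging the points if necessary, assume $\langle v,z\rangle\ge0$. Then $w=x\wedge x'$ differs from $x$. The $P_0$-property gives an index $i$ with $x_i>w_i=x_i'$ and $G_i(x)\ge G_i(w)$. Since $w\le x'$, we also have $G_i(w)\ge G_i(x')$. Thus $z_i>0$ and $G_i(x)-G_i(x')+u_i\langle v,z\rangle\ge0$. ■

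**Definition 2.** Vectors $u,v>0$ form a *comparison pair* $(u,v)$ if

$$\max_i\,(x_i-x_i')\big(G_i(x)-G_i(x')+tu_i\big)>0\tag{3}$$

for all $t>0$ and all $x,x'\in K$ with $\langle v,x-x'\rangle>0$.

**Lemma 1.** (i) *If (C) holds, then $(b,b)$ is a comparison pair for every $b\in B$.*

(ii) *If $v>0$ and $G+uv^T$ is a $P_0$-mapping for all $u>0$, then $(u,v)$ is a comparison pair for every $u>0$.*

*Proof.* Suppose that (3) fails. Put $z=x-x'$ and $c=tu-\delta z$ with a small $\delta>0$. Then

$$z_i\big(G_i(x)-G_i(x')+c_i\big)<0\quad\text{whenever }z_i\ne0.$$

In case (i) we have $c\in B$ and $\langle c,z\rangle>0$, so $c=aa^Tz$ with $a=c/\sqrt{\langle c,z\rangle}\in B$. In case (ii) we have $c=av^Tz$ with $a=c/\langle v,z\rangle>0$. Either way the assumed $P_0$-property is violated. ■

**Proposition 2.** *Let (A1) and (A2) hold, and let $(u,v)$ be a comparison pair. Then*

(i) *for each $\varepsilon>0$ the problem $\mathrm{VI}(G+\varepsilon uv^T,K)$ is solvable, and $\langle v,\cdot\rangle$ is constant on its solution set;*

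(ii) *each of its solutions $x^\varepsilon$ satisfies $\langle v,x^\varepsilon\rangle\le\langle v,x^*\rangle$ for all $x^*\in K^*$;*

(iii) *if $K^*=\emptyset$, then $\|x^\varepsilon\|\to\infty$ as $\varepsilon\searrow0$, and if $\langle v,\cdot\rangle$ has a unique minimizer $\bar x$ on $K^*$, then $x^\varepsilon\to\bar x$.*

*Proof.* Let $x$ and $x'$ solve $\mathrm{VI}(G+tu,K')$ and $\mathrm{VI}(G+t'u,K')$, where $K'\subseteq K$ is a box. By (2) and (3),

$$t>t'\ \Longrightarrow\ \langle v,x\rangle\le\langle v,x'\rangle.\tag{4}$$

A solution $x$ of the regularized problem solves $\mathrm{VI}(G+tu,K)$ with $t=\varepsilon\langle v,x\rangle\ge0$. So (4) gives the constancy in (i) and, with $t'=0$, assertion (ii).

To prove existence, choose $t_0\ge0$ with $G(\alpha)+t_0u\ge0$. Put $K'=K\cap[0,R]^n$ with $R$ large. The vertex $\alpha$ solves $\mathrm{VI}(G+t_0u,K')$. By (4), a solution $x$ of $\mathrm{VI}(G+\varepsilon uv^T,K')$ satisfies

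$$\langle v,x\rangle\le\max\{\langle v,\alpha\rangle,\ t_0/\varepsilon\}.$$

This bound does not depend on $R$. For large $R$ we thus have $x_i<R$ for all $i$, and $x$ solves the problem on $K$.

Every limit point of $x^\varepsilon$ as $\varepsilon\searrow0$ lies in $K^*$. If $K^*\neq\emptyset$, then (ii) shows that $x^\varepsilon$ is bounded and that its limit points minimize $\langle v,\cdot\rangle$ on $K^*$. This proves (iii). ■

Besides Lusin's theorem and the Lebesgue density theorem, we shall use two facts of measure theory (Evans and Gariepy, 1992, Secs. 3.3 and 6.6).

- A Lipschitz graph over a hyperplane in $\mathbb R^n$ is covered, up to an $\mathcal H^{n-1}$-null set, by countably many $C^1$ graphs.
- The critical values of a $C^1$ mapping between manifolds of equal dimension form a null set.

## 3. Regularization with One Term

For $b>0$ and $\varepsilon>0$, consider the problem of finding $x^\varepsilon\in K$ such that

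$$\big\langle G(x^\varepsilon)+\varepsilon\langle b,x^\varepsilon\rangle b,\ x-x^\varepsilon\big\rangle\ge0\quad\forall x\in K.\tag{5}$$

Its cost mapping need not be a $P$-mapping for any $b$, so the usual uniqueness theorems do not apply. By Lemma 1 and Proposition 2, under (C) two solutions of (5) can differ only by a vector orthogonal to $b$. We therefore study the set

$$Z=\{(y,x,x')\mid y\in B,\ \ x,x'\in X(y),\ \ x\ne x',\ \ \langle y,x-x'\rangle=0\}.$$

The *base* of a set of triples is the set of their first components. Let $Y$ be the base of $Z$. In the next two lemmas we assume (A1), (A2), (C) and $n\ge2$.

**Lemma 2.** *The set $Y$ is covered by countably many Lipschitz graphs.*

*Proof.* Fix $(y^0,x^0,x'^0)\in Z$. For a small $\delta>0$, the vector $b=y^0+\delta(x^0-x'^0)$ lies in $B$ and satisfies $\langle b,x^0-x'^0\rangle>0$. Choose a ball $U\subseteq B$ centred at $b$ and a neighbourhood $O$ of the triple in $Z$ such that $\langle c,x-\tilde x'\rangle>0$ for all $c\in U$ and all $(y,x,x'),(\tilde y,\tilde x,\tilde x')\in O$.

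If $y-\tilde y=tc$ with $t>0$ and $c\in U$, then (2) for $x\in X(y)$ and $\tilde x'\in X(\tilde y)$ contradicts Lemma 1(i). So the differences of points of the base of $O$ avoid an open cone around $b$. Hence this base lies in a Lipschitz graph over $b^\perp$. Countably many such neighbourhoods cover $Z$. ■

**Lemma 3.** *Let $M$ be a $C^1$ graph with unit normal $\nu$, and let $b^+,b^-\in B$. Let $W$ be the set of triples $(y,x,x')$ such that $y\in M$, $x,x'\in X(y)$ and*

$$\langle b^+,x-x'\rangle>0>\langle b^-,x-x'\rangle,\qquad\langle\nu(y),b^+\rangle\langle\nu(y),b^-\rangle>0.\tag{6}$$

*Then the base of $W$ is $\mathcal H^{n-1}$-null.*

*Proof.* Suppose the contrary. We shall find solutions which violate the $P_0$-inequality in one coordinate after another.

*Step 1: parametrization.* Let $P$ be the orthogonal projection onto the hyperplane $H=(b^+)^\perp$. The set $W$ is locally compact, so it is covered by countably many arbitrarily small compact sets. One of them has a base of positive measure. By (6), we may assume that this base lies in a part of $M$ parametrized by a $C^1$ mapping

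$$\psi(\xi)=\xi+\varphi(\xi)b^+,$$

where $\xi$ ranges over an open subset of $H$.

Taking the lexicographically least pair $(x,x')$ over each point of the base gives a Borel selection. By Lusin's theorem, there are a compact set $A_0\subseteq H$ of positive measure and continuous mappings $x(\cdot),x'(\cdot)$ on $A_0$ with $(\psi(\xi),x(\xi),x'(\xi))\in W$. Since the compact part of $W$ was chosen small, we may also assume that

$$\langle b^+,x(\xi)-x'(\eta)\rangle>0>\langle b^-,x(\xi)-x'(\eta)\rangle\quad\forall\xi,\eta\in A_0.\tag{7}$$

The vectors $Pe_j$ are nonzero, because $b^+>0$ and $n\ge2$. By Fubini's theorem and the density theorem on a line, almost every point of a Borel subset of $H$ is a two-sided limit point of that subset along the direction $Pe_j$. So there are Borel sets $A_0\supseteq A_1\supseteq\dots\supseteq A_n$ of equal measure with the following property. For every $\xi\in A_{k+1}$, every $j$ and each $\sigma=\pm1$, there are arbitrarily small $s>0$ with $\xi+s\sigma Pe_j\in A_k$.

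Fix a point $\xi^0\in A_n$ which is a density point of $A_0$.

*Step 2: the induction statement.* For $0\le k\le n$, call $\xi\in A_{n-k}$ a *point of level $k$* if the vectors

$$d=\psi(\xi)-\psi(\xi^0),\qquad z=x(\xi)-x'(\xi^0)$$

have the following properties: $d$ has exactly $k$ nonzero entries, and $z_id_i>0$ whenever $d_i\ne0$. The point $\xi^0$ has level $0$. We show that if a point $\xi$ of level $k$ exists, then $k<n$ and a point of level $k+1$ exists. This is the desired contradiction.

By (2),

$$z_i\big(G_i(x(\xi))-G_i(x'(\xi^0))\big)<0\quad\text{whenever }d_i\ne0.$$

Now $z\neq0$ by (7), and $G$ is a $P_0$-mapping. Hence there is an index $j$ with $z_j\ne0$ and $d_j=0$. In particular, $k<n$.

Let $\sigma=\operatorname{sign}z_j$, and choose $s_l\searrow0$ with $\eta^l=\xi+s_l\sigma Pe_j\in A_{n-k-1}$. The vectors $\psi(\eta^l)-\psi(\xi)$ and $s_l\sigma e_j$ have the same projection onto $H$. Therefore

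$$\psi(\eta^l)-\psi(\xi^0)=d^l+\tau_lb^+,\qquad\text{where } d^l=d+s_l\sigma e_j\text{ and }\tau_l\to0.\tag{8}$$

The sign pattern of $d^l$ does not depend on $l$. So for every sequence $z^l\to z$ and all large $l$,

$$z^l_id^l_i>0\quad\text{whenever }d_i^l\ne0.\tag{9}$$

*Step 3: $\tau_l\le0$ for large $l$.* Suppose that $\tau_l>0$ along a subsequence. Put $z^l=x(\eta^l)-x'(\xi^0)$, so that $z^l\to z$. By (2), (8) and (9), for large $l$ and all $i$,

$$z_i^l\big(G_i(x(\eta^l))-G_i(x'(\xi^0))+\tau_lb_i^+\big)\le-z_i^ld_i^l\le0.$$

Since $\langle b^+,z^l\rangle>0$ by (7), this contradicts Lemma 1(i).

*Step 4: $\tau_l\ge0$ for large $l$.* Suppose that $\tau_l<0$ along a subsequence. This time we also move $\xi^0$, in order to exchange $b^+$ for a vector close to a multiple of $b^-$.

By (6), there is $\lambda>0$ such that $w=b^+-\lambda b^-$ is tangent to $M$ at $\psi(\xi^0)$. The derivative of $\psi$ at $\xi^0$ maps $Pw$ to $w$. As $\xi^0$ is a density point of $A_0$, there are points $\zeta^l\in A_0$ with $\zeta^l=\xi^0+\tau_lPw+o(|\tau_l|)$. Consequently

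$$\psi(\zeta^l)-\psi(\xi^0)=\tau_l(b^+-c^l),\qquad\text{where } c^l\to\lambda b^-.$$

Subtracting this from (8) gives $\psi(\eta^l)-\psi(\zeta^l)=d^l+\tau_lc^l$.

Put $z^l=x(\eta^l)-x'(\zeta^l)$, so that again $z^l\to z$. By (2) and (9), for large $l$ and all $i$,

$$(-z_i^l)\big(G_i(x'(\zeta^l))-G_i(x(\eta^l))+|\tau_l|c_i^l\big)\le-z_i^ld_i^l\le0.$$

For large $l$ we have $c^l\in B$, and $\langle c^l,-z^l\rangle\to-\lambda\langle b^-,z\rangle>0$ by (7). This again contradicts Lemma 1(i).

Thus $\tau_l=0$ for all large $l$. By (8) and (9), $\eta^l$ is then a point of level $k+1$. ■

**Theorem 1.** *Let (A1) and (A2) hold, and let $B\subseteq\mathbb R^n_>$ be a nonempty open cone. The following are equivalent.*

(i) *Condition (C) holds.*

(ii) *For every box $K'\subseteq K$ and every $q\in\mathbb R^n$ there is a Lebesgue null set $\mathcal N$ such that $\mathrm{VI}(G+q+\varepsilon bb^T,K')$ has exactly one solution for all $b\in B\setminus\mathcal N$ and all $\varepsilon>0$.*

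*Proof.* (i)⇒(ii). Condition (C) is inherited by $G+q$ and by subboxes, so we may take $q=0$ and $K'=K$. Existence follows from Lemma 1 and Proposition 2.

Let $x\ne x'$ solve (5) for some $b\in B$ and $\varepsilon>0$. By Proposition 2(i), $\langle b,x\rangle=\langle b,x'\rangle$. This number is positive, since $x$ and $x'$ are distinct nonnegative vectors. So $y=\varepsilon\langle b,x\rangle b$ belongs to $Y$. It therefore suffices to prove that the cone $\mathcal N$ generated by $Y$ is null, that is, that the radial projection of $Y$ onto the unit sphere is $\mathcal H^{n-1}$-null. For $n=1$ the set $Y$ is empty, so let $n\ge2$.

The radial projection is locally Lipschitz away from the origin, so it preserves $\mathcal H^{n-1}$-null sets. By Lemma 2, it is enough to consider $Y\cap M$ for one $C^1$ graph $M$.

The points $y\in Y\cap M$ with $\langle\nu(y),y\rangle=0$ are critical points of the radial projection restricted to $M\setminus\{0\}$. Their image is therefore null.

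Now let $(y,x,x')\in Z$, $y\in M$ and $\langle\nu(y),y\rangle\ne0$. For a small $\delta>0$, the vectors $b^\pm=y\pm\delta(x-x')$ belong to $B$ and satisfy (6). So do all nearby vectors with rational entries. Hence these points $y$ lie in a countable union of the null sets of Lemma 3.

(ii)⇒(i). Suppose that $F=G+bb^T$ is not a $P_0$-mapping for some $b\in B$. Then there are $x,x'\in K$ with $z=x-x'\neq0$ and $z_i(F_i(x)-F_i(x'))<0$ whenever $z_i\ne0$. Let $K'$ be the smallest box containing $x$ and $x'$, and put $q=-(F(x)+F(x'))/2$. Then

$$z_i(F_i(x)+q_i)<0<z_i(F_i(x')+q_i)\quad\text{whenever }z_i\ne0.$$

So both points solve $\mathrm{VI}(F+q,K')$. With $q$ and $K'$ fixed, these strict inequalities persist for all vectors near $b$. This contradicts (ii) with $\varepsilon=1$. ■

The exceptional set cannot be omitted. If $n\geq2$, $G\equiv-b$ and $K=\mathbb R^n_+$, then the solutions of (5) fill the simplex $\{x\ge0\mid\varepsilon\langle b,x\rangle=1\}$.

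**Theorem 2.** *Let (A1), (A2) and (C) hold. For almost every $b\in B$, problem (5) has a unique solution $x^\varepsilon$ for each $\varepsilon>0$, and as $\varepsilon\searrow0$:*

(i) *if $K^*\ne\emptyset$, then $x^\varepsilon$ converges to the unique minimizer of $\langle b,\cdot\rangle$ on $K^*$;*

(ii) *if $K^*=\emptyset$, then $\|x^\varepsilon\|\to\infty$.*

*In particular, this is true for almost every $b>0$ if $G$ is monotone or is an $M_0$-mapping.*

*Proof.* Let $K^*\neq\emptyset$. Since $K^*$ is a closed subset of $\mathbb R^n_+$, the function $b\mapsto\min_{x\in K^*}\langle b,x\rangle$ is well defined and concave on $\mathbb R^n_>$. Every minimizer is a supergradient of this function. So the minimizer is unique at each point of differentiability, hence almost everywhere. All the assertions now follow from Theorem 1, Lemma 1 and Propositions 1 and 2. ■

## 4. A Problem Which Needs $n$ Terms

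The $P_0$-property alone does not allow any reduction in the number of terms, even for smooth data and arbitrary nonsymmetric terms.

**Theorem 3.** *Let $n\ge2$ and $K=[0,3]\times[0,1]^{n-1}$. There is a $C^\infty$ $P_0$-mapping $G$ with the following property. If $E$ is a real $n\times n$ matrix and $\mathrm{VI}(G+\varepsilon E,K)$ has a unique solution for all sufficiently small $\varepsilon>0$, then $E$ is nonsingular.*

*Proof.* *Construction.* Write $x=(s,w)$, where $w\in Q=[0,1]^{n-1}$. For $k\ge1$, let

$$I_k^-=\Big[1-\tfrac1{2k},\,1-\tfrac1{2k+1}\Big],\qquad I_k^+=\Big[2+\tfrac1{2k+1},\,2+\tfrac1{2k}\Big].$$

Take a sequence $\rho^1,\rho^2,\dots$ of rational vectors in $\mathbb R^{n-1}$ in which every finite string of such vectors occurs as a block of consecutive terms. Choose $C^\infty$ functions $c_k$ and $\theta_k$ as follows.

- The function $c_k:\mathbb R\to\mathbb R^{n-1}$ vanishes outside $I_k^-\cup I_k^+$. On each of these two intervals it traces the polygonal line $0,\rho^1,\dots,\rho^k,0$.
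- The function $\theta_k:\mathbb R\to\mathbb R$ is nondecreasing. It equals $-1$ on $I_k^-$ and to its left, $0$ on the convex hull of $I_{k+1}^-\cup I_{k+1}^+$, and $1$ on $I_k^+$ and to its right.

If $\delta_k\searrow0$ fast enough, the functions

$$g=\sum_k(\delta_k-\delta_{k+1})\theta_k,\qquad h=\sum_k\delta_kc_k$$

are $C^\infty$. Put $G(s,w)=(g(s),h(s))$. This is a $P_0$-mapping, because $g$ is nondecreasing and $G$ does not depend on $w$. Moreover, $G=0$ for $s\in[1,2]$, and

$$G(s,w)=\delta_k(\pm1,c_k(s))\quad\text{for }s\in I_k^\pm.$$

Suppose that the matrix

$$E=\begin{pmatrix}a&r^T\\p&E'\end{pmatrix}$$

has the stated uniqueness property. Let $\ell(s,w)=as+\langle r,w\rangle$ be the first component of $Ex$. We show that $r=0$, $a\ne0$ and $\det E'\neq0$.

*Step 1: $r=0$.* Suppose that $r\ne0$. Let $w^+$ and $w^-$ be vertices of $Q$ which maximize and minimize $\langle r,\cdot\rangle$. Then $\langle r,w^+\rangle\ge0\ge\langle r,w^-\rangle$, and these two numbers differ. It follows that $\ell(1,w^+)>0$ or $\ell(2,w^-)<0$. Indeed, otherwise $a\le0\le2a$, and then both numbers would vanish.

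In the first case put $s_0=1$, $\kappa=-1$, $I_k=I_k^-$. In the second put $s_0=2$, $\kappa=1$, $I_k=I_k^+$. There is $\lambda>0$ such that

$$\kappa+\lambda\ell(s,w^-)<0<\kappa+\lambda\ell(s,w^+)\tag{10}$$

for $s=s_0$, and hence for all $s\in I_k$ when $k$ is large. For $\varepsilon=\lambda\delta_k$ and $s\in I_k$, the regularized mapping equals $\delta_k[(\kappa,c_k(s))+\lambda Ex]$.

Choose rational vectors $\rho^\pm$ whose entries exceed $\lambda\max_K\|Ex\|_\infty$ in absolute value, and are positive where $w_j^\pm=0$ and negative where $w_j^\pm=1$. Whenever $c_k(s)=\rho^\pm$, the last $n-1$ scalar inequalities of the problem force $w=w^\pm$.

For large $k$ there are points $s_1<s_2<s_3<s_4$ in $I_k$ at which $c_k$ takes the values $\rho^-,\rho^+,\rho^-,\rho^+$. Take a solution $(s,w)$ of the regularized problem on $[s_1,s_2]\times Q$. If $s=s_1$, then $w=w^-$ and the first component of the mapping is negative by (10). This is impossible at a lower bound. Similarly, $s\ne s_2$. Hence $(s,w)$ solves the problem on $K$.

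The box $[s_3,s_4]\times Q$ yields a second solution. Since $\lambda\delta_k\to0$, we have a contradiction.

*Step 2: $a\ne0$.* If $a=0$, the first component of $G+\varepsilon E$ vanishes for $s\in[1,2]$. Every such $s$ can then be completed to a solution, which contradicts uniqueness.

*Step 3: $\det E'\ne0$.* Otherwise take an inclusion-minimal nonempty index set $T$ for which the principal submatrix $E'_T$ is singular. Its kernel is one-dimensional, so

$$H=\{q\in\mathbb R^{n-1}\mid q_T\in\operatorname{range}E'_T\}$$

is a hyperplane. Let $\bar w$ equal $1/2$ on $T$ and $0$ elsewhere. Choose $\bar q\in H$ so that $E'\bar w+\bar q$ equals $0$ on $T$ and $1$ elsewhere.

There is an open ball $U$ around $\bar q$ such that $\mathrm{VI}(E'w+q,Q)$ has a segment of solutions for every $q\in U\cap H$. To see this, solve $E'_Tw_T=-q_T$ near $\bar w_T$, keep the other entries of $w$ equal to zero, and move along the kernel of $E'_T$.

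Put $s_0=1$, $I_k=I_k^-$ if $a>0$, and $s_0=2$, $I_k=I_k^+$ if $a<0$. For $s\in I_k$ and $\varepsilon=\delta_k/(|a|s)$, the first component of $(G+\varepsilon E)(s,w)$ vanishes. The remaining components equal

$$\varepsilon\big(E'w+q_k(s)\big),\qquad\text{where } q_k(s)=s\big(p+|a|c_k(s)\big).$$

Choose rational vectors $\rho,\rho'$ such that $s_0(p+|a|\rho)$ and $s_0(p+|a|\rho')$ lie in $U$, strictly on opposite sides of $H$. For large $k$, the curve $c_k$ traces $[\rho,\rho']$ on a subinterval of $I_k$. On this subinterval $q_k$ stays in $U$ and passes from one side of $H$ to the other. Thus $q_k(s)\in U\cap H$ for some $s\in I_k$, and uniqueness fails for arbitrarily small $\varepsilon$.

We conclude that $\det E=a\det E'\ne0$. ■

Since $E=I_n$ gives uniqueness for every continuous $P_0$-mapping (Konnov *et al.*, 2005, Prop. 6), this problem needs exactly $n$ terms.

The same function $g$ shows that the term in (5) cannot be replaced by a constant vector. The mapping with components $g(x_i)$ on $[0,3]^n$ is both monotone and $M_0$. After adding $\varepsilon y$, with any fixed $y\in\mathbb R^n$, the solution is nonunique for all $\varepsilon$ if $y_1=0$, and for $\varepsilon=\delta_k/|y_1|$ otherwise.

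## 5. Application to the Walrasian Equilibrium Model

Let the price vector $p$ range over a box $K$ satisfying (A2) with $\alpha>0$. Equilibria are the solutions of (1) with

$$G_i(p)=S_i(p_i)-D_i(p).$$

We make the following assumption.

**(B)** *The demand mapping $D:\mathbb R^n_>\to\mathbb R^n$ is continuous and positively homogeneous of degree $0$, and $D_i$ is nondecreasing in $p_j$ for $j\ne i$. The supply functions $S_i$ are continuous and nondecreasing.*

This includes assumption (B2) of Konnov *et al.* (2005). With $S=0$ and $D$ the excess demand, it also includes their assumption (B1). The term in (5) can be read as an additional supply of one fixed basket $b$, in proportion to its cost $\langle b,p\rangle$.

**Theorem 4.** *Let (B) hold. For almost every $b>0$, problem (5) has a unique solution $p^\varepsilon$ for each $\varepsilon>0$. If an equilibrium exists, then there is a componentwise least equilibrium $\bar p$, we have $p^\varepsilon\le\bar p$, and $p^\varepsilon\to\bar p$ as $\varepsilon\searrow0$. Otherwise $\|p^\varepsilon\|\to\infty$.*

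*Proof.* Let $p\ne p'$. Interchanging the points if necessary, assume that $\lambda=\max_jp_j/p_j'>1$, and let the maximum be attained at $i$. Then $p\le\lambda p'$ with equality in the $i$-th entry, so

$$D_i(p)\le D_i(\lambda p')=D_i(p').$$

Hence $p_i>p_i'$ and $G_i(p)\ge G_i(p')$. Together with (B), this shows that $G$ is an $M_0$-mapping, and Theorem 2 applies.

By Proposition 1 and Lemma 1(ii), $(b,v)$ is a comparison pair for every $v>0$. Since $p^\varepsilon\in X(tb)$ with $t>0$, relation (4) gives $\langle v,p^\varepsilon\rangle\le\langle v,p^*\rangle$ for all $v>0$ and $p^*\in K^*$. Thus $p^\varepsilon\le p^*$, and the limit of $p^\varepsilon$ is the least equilibrium. ■

The existence of least solutions for mappings of this type is classical (Tamir, 1974). The new point is uniqueness with a single term. For comparison, let $S=0$ and suppose that the goods split into $m$ groups, with the demand in each group depending only on the prices in that group. Condition (13) of Konnov *et al.* (2005) then requires at least $m$ terms. Theorem 4 needs one, and it uses neither differentiability, nor Walras' law, nor truncation.

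## 6. Application to the Oligopolistic Equilibrium Model

We keep the assumptions of Konnov *et al.* (2005, Sec. 5). The inverse demand $p$ is nonincreasing and $C^2$ on $[0,\infty)$, the revenue $\mu(\sigma)=\sigma p(\sigma)$ is concave, and the costs $f_i$ are convex and $C^2$. Let $K$ satisfy (A2) with $\alpha=0$, and let $\sigma_q=\sum_iq_i$ be the total output. Nash–Cournot equilibria are the solutions of (1) with

$$G_i(q)=f_i'(q_i)-p(\sigma_q)-q_ip'(\sigma_q).$$

Here we use the nonsymmetric term $\varepsilon\sigma_qu$. It corresponds to the matrix $E=u\mathbf 1^T$, where $\mathbf 1=(1,\dots,1)$.

**Theorem 5.** *Under these assumptions, for all $u>0$ outside a countable union of hyperplanes, $\mathrm{VI}(G+\varepsilon u\mathbf 1^T,K)$ has a unique solution $q^\varepsilon$ for each $\varepsilon>0$. If an equilibrium exists, then as $\varepsilon\searrow0$ the points $q^\varepsilon$ converge to the unique equilibrium with the least total output. Otherwise $\|q^\varepsilon\|\to\infty$.*

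*Proof.* Omit for the moment the nonnegative diagonal matrix formed by the $f_i''$. The principal minor of the Jacobian of $G+u\mathbf 1^T$ on a set $T$ of size $k$ is then

$$(-p')^{k-1}\Big[-(k+1)p'-p''\sum_{i\in T}q_i+\sum_{i\in T}u_i\Big];$$

compare Konnov *et al.* (2005, Lem. 5 and Prop. 9). The bracket is clearly nonnegative if $p''\le0$. Otherwise it is at least $-2p'-\sigma_qp''=-\mu''\ge0$. Adding a nonnegative diagonal matrix preserves the nonnegativity of principal minors.

A $C^1$ mapping on a box whose Jacobians have nonnegative principal minors is a $P_0$-mapping (Moré and Rheinboldt, 1973). By Lemma 1(ii), $(u,\mathbf 1)$ is a comparison pair for all $u>0$, so Proposition 2 applies.

Let $q\ne q'$ belong to the same set $X(y)$ and have the same total output $\sigma$. Then $\sigma>0$, and (2) reads

$$(q_i-q_i')\big(f_i'(q_i)-f_i'(q_i')\big)-p'(\sigma)(q_i-q_i')^2\le0.$$

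Hence $p'(\sigma)=0$. Moreover, if $q_i\ne q_i'$, then $f_i'$ equals a constant $\gamma_i$ between $q_i$ and $q_i'$, and the $i$-th scalar inequalities at the two points give $y_i=p(\sigma)-\gamma_i$.

The equality $p'(\sigma)=0$ means that $\mu'(\sigma)=\mu(\sigma)/\sigma$. By concavity, $\mu$ is linear on $[0,\sigma]$, so $p\equiv p(0)$ on this interval.

By Proposition 2(i), two distinct solutions of the regularized problem are in this situation, with $y=\varepsilon\sigma u$. They differ in at least two entries $i\ne j$. Therefore

$$u_i\big(p(0)-\gamma_j\big)=u_j\big(p(0)-\gamma_i\big),$$

where both differences are positive. Each $f_i'$ takes only countably many values on intervals of constancy. So $u$ lies in a countable union of hyperplanes which does not depend on $\varepsilon$.

Finally, suppose that $q\ne q'$ are equilibria with the least total output $\sigma$. As shown above, $G_i(w)=f_i'(w_i)-p(0)$ whenever $\sigma_w\le\sigma$. Then $q\wedge q'$ is an equilibrium with a smaller total output, which is impossible. Proposition 2(iii) completes the proof. ■

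## 7. Concluding Remarks

For continuous problems on boxes in the nonnegative orthant, the number of regularization terms is not governed by the dimension of the solution set. If the $P_0$-property survives the addition of $bb^T$ for an open cone of positive vectors $b$, then almost any single such term gives uniqueness along the entire trajectory, and convergence whenever a solution exists. Without this property, all $n$ terms may be needed.

The single term couples all the coordinates, so it does not preserve sparsity as the diagonal scheme does. Also, Theorem 1 shows that a randomly chosen $b$ works with probability one, but it gives no test for a prescribed $b$. We leave open how many terms are needed for nonlinear $P_*$-mappings.
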